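\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\edp}{\varepsilon_{\mathrm{DP}}}
\newcommand{\Lv}{L_{\mathrm{vert}}}
\newcommand{\Lt}{L_{\mathrm{tri}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp Context-aware Privacy Bounds for Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pointwise maximal leakage (PML) can certify stronger privacy than differential privacy when each of $n$ independent records falls in each of $k$ classes with probability at least $\alpha$. For $m$ linear queries with Laplace noise, Zhao, Saeidian, and Oechtering stated a tight PML bound that is a maximum over the $2^m$ vertices of a cube. We show that this bound is not valid in general: for every $n$, it can understate the leakage by $\log k-O(1)$. We then prove the correct theorem, in which the maximum is taken over the solid cube. This value is computable in polynomial time. The true leakage is never below it, and exceeds it by $O(n^{-1/2})$ in general and by $O(1/n)$ for integer workloads. Both rates are optimal. The theorem applies to each prior separately, and its $O(n^{-1/2})$ form covers all log-concave noise with exponential tails. Finally, for integer workloads, the same formula determines the exponent of the least mean squared error achievable by any mechanism under the PML constraint.
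\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dmns} calibrates noise without reference to the distribution of the data. This makes its guarantees portable, but leaves open how much an observer actually learns when something is known about that distribution.

Pointwise maximal leakage (PML)~\cite{pml} measures this directly, as the largest factor by which an outcome raises an adversary's expected gain. Pure DP is equivalent to a bound on the PML of each record under all product priors~\cite[Thm.~4.2]{rethink}. A smaller class of priors can therefore give a stronger guarantee for the same noise. This was shown for the Laplace mechanism on counting queries in~\cite{rethink} and on histograms in~\cite{hist}.

The closest work to ours is that of Zhao, Saeidian, and Oechtering~\cite{zso}, who consider arbitrary linear queries and priors that give every class probability at least $\alpha$. Their main result~\cite[Thm.~2]{zso} is a bound with exponentially many terms, stated to be tight. They also derive a simpler bound from the triangle inequality~\cite[Cor.~1]{zso}. We find that neither expression is the leakage in general. The first can be too small, so that noise calibrated to it does not give the promised privacy. The second is valid, but can be much too large. The true leakage depends on the number of records. We identify its limit and the sharp rates of convergence.

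Uncertainty about the other records has long been used as a source of privacy, in noiseless privacy~\cite{noiseless,grining} and in DP with partial knowledge~\cite{partial}. Those works study indistinguishability, typically with a failure probability, whereas our bounds hold for every outcome. Another line of work optimizes PML mechanisms for a single finite secret~\cite{extremal,song}. Our proofs borrow the ``privacy blanket'' decomposition of Balle et al.~\cite{blanket}. Theorem~\ref{thm:exp} also uses Gibbs conditioning~\cite{csiszar} and the proximity argument of Cook et al.~\cite{cook}.

\textbf{Contributions and Outline.}
Section~\ref{sec:prelim} fixes the model. Theorem~\ref{thm:main} determines the leakage of every workload under every prior in the class, up to an explicit error that vanishes with $n$. Its main ingredient is an inequality between posterior class counts (Lemma~\ref{lem:counts}). Corollary~\ref{cor:lap} shows that the limiting value can be computed efficiently, and characterizes when the bound of~\cite[Thm.~2]{zso} holds for all $n$. Remark~\ref{rmk} gives the counterexamples, and Theorem~\ref{thm:rates} shows that our rates cannot be improved. Theorem~\ref{thm:exp} finds the optimal error exponent over all mechanisms, which addresses the design question raised at the end of~\cite{zso}.

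\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are natural, $[k]=\{1,\dots,k\}$, and $e_j$ is the $j$-th unit vector. We write $\Delta_k$ for the probability simplex and $\KL$ for relative entropy. A vector $q\in\Delta_k$ is a \emph{$\tau$-type} if $\tau q$ has integer entries.

\subsection{Pointwise Maximal Leakage}
A database consists of records $D_1,\dots,D_n\in[k]$, and $Y$ is the output of a mechanism. The PML of record $i$ at outcome $y$ is~\cite{pml,rethink}
\[
\ell(D_i\to y)=\log\max_{r\in[k]}\frac{f_{Y\mid D_i=r}(y)}{f_Y(y)},
\]
where $f$ denotes a density or a mass function. By integration, every function $T\ge0$ with $0<\bE\,T(Y)<\infty$ satisfies
\begin{equation}\label{eq:test}
\sup_y\ell(D_i\to y)\ge\log\frac{\bE[T(Y)\mid D_i=r]}{\bE\,T(Y)}\qquad\text{for all }r\in[k].
\end{equation}

\subsection{Linear Queries and Additive Noise}
Let $X\in\mathbb N^k$ be the histogram of the records, and let $W\in\bR^{m\times k}$ be a workload with columns $w_1,\dots,w_k$. We study the release
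\[
Y=WX+N=\sum_{i=1}^n w_{D_i}+N,
\]
where $N$ is independent of the data. Define
\[
\Theta=\operatorname{closure}\{\theta\in\bR^m:\bE\,e^{\theta\cdot N}<\infty\},\qquad
\sigma(z)=\sup_{\theta\in\Theta}\theta\cdot z .
\]
The set $\Theta$ contains $0$ and is convex by H\"older's inequality. Hence $\sigma$ is nonnegative, subadditive, and positively homogeneous. We call $N$ \emph{admissible} if it has density $e^{-V}$ with $V:\bR^m\to\bR$ convex, and $\Theta$ is bounded. By Lemma~\ref{lem:lip} in Appendix~\ref{app:lemmas}, the release then satisfies DP with parameter
\[
\edp=\max_{j,j'}\sigma(w_j-w_{j'}).
\]
The \emph{Laplace mechanism} uses independent $\operatorname{Lap}(b)$ coordinates. It has $\Theta=[-1/b,1/b]^m$ and $\sigma(z)=\|z\|_1/b$. Logistic noise and $K$-norm noise~\cite{ht} are also admissible.

For an integer workload, $t(W)$ denotes the largest absolute value of a minor of the matrix obtained by appending an all-ones row to $W$. Rational workloads reduce to integer ones by rescaling $W$ and $b$.

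\section{Leakage of Linear Queries}

\subsection{Theoretical Analysis}
Fix $\alpha\in(0,1/k]$ and let $\cP_\alpha=\{p\in\Delta_k:p_j\ge\alpha\text{ for all }j\}$. As in~\cite{zso}, $\cQ_\alpha$ is the set of priors under which the records are independent with marginals in $\cP_\alpha$. The marginals need not be equal. Put
\[
\beta=1-(k-1)\alpha,\qquad \kappa=\beta/\alpha^2 .
\]
Our results are expressed through the functions
\[
\Lambda_p(\theta)=\max_{r\in[k]}\log\frac{e^{\theta\cdot w_r}}{\sum_jp_je^{\theta\cdot w_j}},\qquad
\Lambda(\theta)=\max_{p\in\cP_\alpha}\Lambda_p(\theta)
=\log\frac{\max_je^{\theta\cdot w_j}}{\alpha\sum_je^{\theta\cdot w_j}+(1-k\alpha)\min_je^{\theta\cdot w_j}} .
\]
We compare the worst-case leakage $L_n$ with a quantity that does not depend on $n$:
\[
L_n=\sup_{P_X\in\cQ_\alpha}\,\max_{i\in[n]}\,\sup_y\,\ell(D_i\to y),\qquad
L_\infty=\max_{\theta\in\Theta}\Lambda(\theta).
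\]

\begin{theorem}\label{thm:main}
Let $W$ be any workload and let $N$ be admissible. For every $n\ge1$, every $P_X\in\cQ_\alpha$, and every record $i$, with marginal $p=P_{D_i}$,
\begin{equation}\label{eq:main}
0\;\le\;\sup_y\ell(D_i\to y)-\max_{\theta\in\Theta}\Lambda_p(\theta)\;\le\;\sqrt{\frac{3\kappa k\,\edp}{n}}+\frac{3\kappa}{n}.
\end{equation}
For the Laplace mechanism with an integer workload, the right-hand side may be replaced by $3\kappa\,t(W)/n$, for every $b>0$. In particular, $L_n-L_\infty$ obeys the same bounds.
\end{theorem}

\begin{IEEEproof}
For the lower bound, apply~\eqref{eq:test} with $T(y)=e^{\theta\cdot y}$, where $\bE\,e^{\theta\cdot N}<\infty$. By independence, the factors contributed by the noise and by the other records cancel. What remains is $\sup_y\ell(D_i\to y)\ge\Lambda_p(\theta)$. Continuity extends this to all $\theta\in\Theta$.

For the upper bound, fix a class $r$. The Gibbs variational formula states that
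\[
-\log\sum_jp_je^{\theta\cdot w_j}=\min_{q\in\Delta_k}\{\KL(q\|p)-\theta\cdot Wq\}.
\]
The expression in braces is continuous, convex in $q$, and linear in $\theta$. Both $\Delta_k$ and $\Theta$ are compact and convex. The minimax theorem therefore gives
\begin{equation}\label{eq:dual}
\max_{\theta\in\Theta}\log\frac{e^{\theta\cdot w_r}}{\sum_jp_je^{\theta\cdot w_j}}
=\min_{q\in\Delta_k}\big\{\KL(q\|p)+\sigma(w_r-Wq)\big\}.
\end{equation}
Let $q$ attain the minimum. Suppose that $Q$ is a random vector with mean $q$, each of whose values is a $\tau$-type for some $\tau\le t$. By Lemma~\ref{lem:blanket} in Appendix~\ref{app:lemmas} and~\eqref{eq:dual}, for every $y$,
\begin{equation}\label{eq:reduce}
\log\frac{f_{Y\mid D_i=r}(y)}{f_Y(y)}\le\max_{\theta\in\Theta}\Lambda_p(\theta)+\big[\bE\,\sigma(w_r-WQ)-\sigma(w_r-Wq)\big]+\frac{3\kappa t}{n}.
\end{equation}
It remains to choose $Q$.

\emph{General workloads.} Fix an integer $t\ge1$ and let $\phi=tq-\lfloor tq\rfloor$, taken coordinatewise. The entries of $\phi$ have an integer sum. The slice of $[0,1]^k$ with that sum has only $0/1$ vertices. So there is a random $0/1$ vector $Z$ with mean $\phi$ and with the same sum as $\phi$. Then $Q=(\lfloor tq\rfloor+Z)/t$ is a $t$-type with mean $q$, and
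\[
\bE\|Q-q\|_1=\frac2t\sum_j\phi_j(1-\phi_j)\le\frac{k}{2t}.
\]
The vector $q-Q$ is a nonnegative combination of vectors $e_j-e_{j'}$ with total weight $\|q-Q\|_1/2$. By subadditivity of $\sigma$, the bracket in~\eqref{eq:reduce} is at most $k\edp/(4t)$. Taking $t=\lfloor\sqrt{k\edp n/(12\kappa)}\rfloor+1$ proves~\eqref{eq:main}.

\emph{Laplace noise and integer workloads.} Choose signs $s_l\in\{\pm1\}$ such that $q$ lies in the polytope
\[
\mathcal R=\{q'\in\Delta_k:\ s_l(Wq'-w_r)_l\ge0\text{ for all }l\in[m]\}.
\]
The map $q'\mapsto\|w_r-Wq'\|_1$ is affine on $\mathcal R$. Write $q$ as the mean of a random vertex $Q$ of $\mathcal R$. The bracket in~\eqref{eq:reduce} is then zero. The nonzero coordinates of a vertex solve a nonsingular square system drawn from the equations $\sum_jq'_j=1$ and $(Wq')_l=w_{lr}$. By Cramer's rule, every vertex is a $\tau$-type for some $\tau\le t(W)$. Taking $t=t(W)$ finishes the proof.
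\end{IEEEproof}

We now compare with~\cite{zso}. In our notation, the bounds stated for the Laplace mechanism in \cite[Thm.~2]{zso} and \cite[Cor.~1]{zso} are, respectively,
\[
\Lv=\max_{\theta\in\{-1/b,\,1/b\}^m}\Lambda(\theta),\qquad
\Lt=\max_{r\in[k],\,p\in\cP_\alpha}-\log\sum_jp_je^{-\|w_j-w_r\|_1/b}.
\]
Here the subset $\mathcal I$ of~\cite{zso} is the set of negative coordinates of $\theta$. Call a class $r$ \emph{extreme} if, in every row $l$ of $W$, the entry $w_{lr}$ is a largest or a smallest entry.

\begin{corollary}\label{cor:lap}
For the Laplace mechanism and all $n\ge1$,
\[
\Lv\le L_\infty\le L_{n+1}\le L_n\le L_1=\Lt .
\]
The value $L_\infty$ is obtained from $k^2$ convex programs over a box, and can be computed to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$. Moreover, $L_n\le\Lv$ holds for all $n$ if and only if the maximum defining $\Lt$ is attained at an extreme class.
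\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\begin{remark}\label{rmk}
Let $k=2d+1$, and consider the queries $a=(0,\mathbf 1_d,-\mathbf 1_d)$ and $a'=(1,0,\dots,0)$ under Laplace noise.
\begin{enumerate}
\item[(i)] \emph{The bound of~\cite[Thm.~2]{zso} fails for every $n$.} Let $W$ have rows $a$ and $a'$. At each vertex $\theta$, at least $d$ classes attain $\max_j\theta\cdot w_j=1/b$. Hence $\Lv\le\log\frac1{d\alpha}$ for all $b$. On the other hand, $\theta=(0,1/b)$ gives
\[
L_n\ge-\log\big(\alpha+(1-\alpha)e^{-1/b}\big),
\]
which tends to $\log\frac1\alpha$ as $b\to0$. This inequality can also be checked directly from~\eqref{eq:test} with $T(y)=\mathbf 1\{y_2\ge n\}$. For $\alpha=1/k$, the claimed bound is at most $\log(2+1/d)$, while the leakage approaches its largest possible value $\log k$. The faulty step is~\cite[Lemma~1]{zso}, which confines the search to outcomes whose coordinates all lie in the tails. The likelihood ratio need not be largest there.

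\item[(ii)] \emph{The bound of~\cite[Cor.~1]{zso} can be equally far off in the other direction.} Let $W$ have the single row $a$. Then $\Lt\ge-\log(\alpha+(1-\alpha)e^{-1/b})$. For every $\theta$, at least $d$ classes attain $\max_j\theta\cdot w_j$, and $t(W)=2$. Theorem~\ref{thm:main} thus gives $L_n\le\log\frac1{d\alpha}+6\kappa/n$ for all $b$. This improves on $\Lt$ by an amount approaching $\log d$.

\item[(iii)] \emph{Workloads with $0/1$ entries are unaffected.} Every class is then extreme, so $\Lv=L_n=\Lt$. This covers the counting and histogram results of~\cite{rethink,hist}, as well as range queries.

\item[(iv)] \emph{Side information.} If an adversary knows all but $n'$ records, Theorem~\ref{thm:main} applies to the unknown records with $n'$ in place of $n$. Thus $\Lt$ is the exact leakage to an adversary who knows every record except the target.
\end{enumerate}
\end{remark}

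The next result shows that both rates in Theorem~\ref{thm:main} are attained, already with two queries and three classes.

\begin{theorem}\label{thm:rates}
Consider the Laplace mechanism with $b=1$, $k=3$, $\alpha=1/3$, and
\[
W_\delta=\begin{bmatrix}\delta&1&-1\\3&0&0\end{bmatrix},\qquad 0\le\delta\le\tfrac14,
\]
so that $\edp\le17/4$. There is a constant $c>0$ such that, for all large $n$,
\[
L_n-L_\infty\ge\frac cn\quad\text{for }\delta=0,\qquad\qquad
L_n-L_\infty\ge\frac c{\sqrt n}\quad\text{for }\delta=\frac1{4\sqrt n}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

\subsection{Optimal Error over All Mechanisms}
Call a mechanism \emph{$\varepsilon$-private} if $\ell(D_i\to y)\le\varepsilon$ for all $P_X\in\cQ_\alpha$, all $i$, and almost all $y$. Let $\MSE_n(\varepsilon)$ be the infimum, over $\varepsilon$-private mechanisms with outputs in $\bR^m$, of the largest value of $\bE\|Y-Wx\|_2^2$ over all databases. For $v\in\cP_\alpha$, let $v_\theta$ be the distribution with $v_\theta(j)\propto v_je^{\theta\cdot w_j}$. Define
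\[
\Gamma(\varepsilon)=\inf\{\KL(v_\theta\|v):\ v\in\cP_\alpha,\ \theta\in\bR^m,\ \Lambda(\theta)>\varepsilon\},
\]
with $\inf\emptyset=\infty$. This function is nondecreasing. We write $\Gamma(\varepsilon^-)$ for its left limit.

\begin{theorem}\label{thm:exp}
For every integer workload and every $\varepsilon>0$,
\[
2\alpha^2\tanh^2\frac\varepsilon2\le\Gamma(\varepsilon^-)\le\liminf_{n\to\infty}\frac{-\log\MSE_n(\varepsilon)}n\le\limsup_{n\to\infty}\frac{-\log\MSE_n(\varepsilon)}n\le\Gamma(\varepsilon).
\]
Hence the optimal exponent equals $\Gamma(\varepsilon)$ for all but countably many $\varepsilon$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exp}.
\end{IEEEproof}

By contrast, if $\Lambda(\theta)>\varepsilon$ for some $\theta$, Theorem~\ref{thm:main} forces $b>1/\|\theta\|_\infty$ for the Laplace mechanism. Its error $2mb^2$ then stays bounded away from zero. The mechanism behind Theorem~\ref{thm:exp} returns the exact answer except with exponentially small probability. Its privacy relies on the other records being unknown, so it is unsuitable when that assumption is in doubt.

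\subsection{Numerical Evaluations}
We evaluate the bounds on the $8\times8$ Haar workload of~\cite{zso}, with Laplace noise and $\alpha=1/8$. By symmetry it suffices to take $r=1$. Let $\xi=e^{-1/b}$. In $\sum_je^{\theta\cdot(w_j-w_1)}$, the best choice is $\theta_l=1/b$ on the rows with $w_{l1}=1$. With the rows in the order of~\cite{zso}, the sum becomes
\[
1+\xi^2+2\xi^3\cosh\theta_6+2\xi^4\big(e^{\theta_4}\cosh\theta_7+e^{-\theta_4}\cosh\theta_8\big).
\]
It is smallest when these four coordinates vanish, which no vertex allows. The $\ell_1$ distances from $w_1$ to the other columns are $2,4,4,6,6,6,6$. Therefore
\[
\Lv=\log\frac8{(1+\xi^2)^3},\qquad
L_\infty=\log\frac8{1+\xi^2+2\xi^3+4\xi^4},\qquad
\Lt=\log\frac8{1+\xi^2+2\xi^4+4\xi^6}.
\]
\begin{center}
\begin{tabular}{c|cccc}
$b$&$\Lv$&$L_\infty$&$\Lt$&$\edp$\\\hline
1&1.699&1.811&1.912&6\\
2&1.140&1.223&1.471&3\\
4&0.657&0.687&0.905&1.5
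\end{tabular}
\end{center}
So $\Lv$ understates the leakage for every $n$ on this workload too. Here $\kappa=8$, and Hadamard's inequality gives $t(W)\le128$. Thus $L_\infty\le L_n\le L_\infty+3072/n$.

\section{Conclusions and Future Work}
On large databases, the leakage of linear queries under admissible noise is the maximum of $\Lambda$ over the set where the noise has exponential moments. For Laplace noise, the leakage falls from the triangle-inequality bound at $n=1$ to this limit, at rates that we showed to be sharp. The same function $\Lambda$ gives the best error exponent of any mechanism on an integer workload. We have not optimized the dependence of the error terms on $k$ and $\alpha$, and for small databases $\Lt$ may remain the better upper bound. Sharpening these constants and treating dependent records are natural next steps.

\appendices

\section{Auxiliary Lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

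\begin{lemma}\label{lem:lip}
If $N$ is admissible, then for every $y$ the function $g(x)=e^{-V(y-Wx)}$ satisfies
\begin{equation}\label{eq:lip}
g(x)\le e^{\sigma(W(x-x'))}g(x')\qquad\text{for all }x,x'.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\theta$ be a subgradient of $V$ at $y-Wx'$. Then $\theta\cdot z-V(z)\le C$ for some constant $C$ and all $z$. For $s\in(0,1)$, convexity gives
\[
s\theta\cdot z-V(z)\le sC-(1-s)V(z)\le sC+sV(0)-V((1-s)z).
\]
So $\bE\,e^{s\theta\cdot N}<\infty$ for all such $s$, and hence $\theta\in\Theta$. Therefore
\[
V(y-Wx')-V(y-Wx)\le\theta\cdot W(x-x')\le\sigma(W(x-x')).
\]
\end{IEEEproof}

\begin{lemma}\label{lem:counts}
Let $g>0$ satisfy~\eqref{eq:lip}. Let $\pi(x)\propto g(x)/\prod_jx_j!$ be a distribution on the histograms of $M$ records, with mean vector $\mu$. For every class $r$, all integers $1\le\tau\le t$, and every $\tau$-type $q$,
\[
\mu_r-2t\le e^{\sigma(w_r-Wq)}\prod_j(\mu_j+t)^{q_j}.
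\]
\end{lemma}
\begin{IEEEproof}
We may assume $\mu_r>2t$. Put $h=\sigma(w_r-Wq)$, $a=\tau q$, and $z=a-\tau e_r$. Adding $z$ to a histogram takes $\tau$ records of class $r$ and redistributes them according to $a$. Let $u(x)=\max\{x_r-t,0\}$ and $\bar u=\bE_\pi u$, so that $0<\mu_r-t\le\bar u\le\mu_r$.

Suppose $u(x)>0$, and set $x'=x-\tau e_r$. Then $x+z=x'+a$ is a histogram of $M$ records, and
\[
\frac{\pi(x+z)}{\pi(x)}=\frac{g(x+z)}{g(x)}\cdot\frac{x_r!/x'_r!}{\prod_j(x'_j+a_j)!/x'_j!}
\ge e^{-\tau h}\frac{u(x)^\tau}{\prod_j(x_j+t)^{a_j}}.
\]
Multiply by $\pi(x)u(x)$ and sum over such $x$. Since $u(x)\le(x+z)_r$ and $x\mapsto x+z$ is injective,
\begin{equation}\label{eq:shift}
\sum_{x:\,u(x)>0}\pi(x)u(x)\prod_j\Big(\frac{x_j+t}{u(x)}\Big)^{-a_j}\le e^{\tau h}\mu_r .
\end{equation}
Under the distribution $\pi u/\bar u$, the variable $(x_j+t)/u(x)$ has mean at most $(\mu_j+t)/\bar u$. The function $\rho\mapsto\prod_j\rho_j^{-a_j}$ is convex and coordinatewise nonincreasing on the positive orthant. Jensen's inequality and~\eqref{eq:shift} therefore give
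\[
\prod_j\Big(\frac{\bar u}{\mu_j+t}\Big)^{a_j}\le e^{\tau h}\frac{\mu_r}{\bar u}.
\]
Take $\tau$-th roots and use $(\mu_r/\bar u)^{1/\tau}\le\mu_r/\bar u$. This yields $\bar u^2/\mu_r\le e^h\prod_j(\mu_j+t)^{q_j}$. Finally, $\bar u^2/\mu_r\ge(\mu_r-t)^2/\mu_r\ge\mu_r-2t$.
\end{IEEEproof}

\begin{lemma}\label{lem:blanket}
In the setting of Theorem~\ref{thm:main}, let $Q$ be a random vector with mean $q$, each of whose values is a $\tau$-type for some $\tau\le t$. Then, for all $r$ and $y$,
\[
\log\frac{f_{Y\mid D_i=r}(y)}{f_Y(y)}\le\KL(q\|p)+\bE\,\sigma(w_r-WQ)+\frac{3\kappa t}n .
\]
\end{lemma}
\begin{IEEEproof}
Take $i=1$, and let $\lambda=\exp\{\KL(q\|p)+\bE\,\sigma(w_r-WQ)\}\ge1$.

Following~\cite{blanket}, mark each record $i'\ge2$ independently, with probability $\alpha/P_{D_{i'}}(j)$ when $D_{i'}=j$. A record is then marked and of class $j$ with probability $\alpha$, so a marked record is uniform on $[k]$. Let $C$ consist of the marks and the values of the unmarked records. Let $M$ be one plus the number of marked records. Note that $C$ is independent of $D_1$.

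Fix a value $c$ of $C$, and let $x_c$ be the histogram of the unmarked records. Put $F_j=f_{Y\mid D_1=j,C=c}(y)$. These likelihoods do not depend on the prior of $D_1$, so we may compute them as if $D_1$ were uniform. In that case, the histogram of record $1$ and the marked records has posterior
\[
\pi(x)\propto\frac{e^{-V(y-Wx_c-Wx)}}{\prod_jx_j!}.
\]
By exchangeability, $D_1=j$ has posterior probability $\mu_j/M$, where $\mu$ is the mean of $\pi$. Hence the vector $F$ is proportional to $\mu$.

By Lemma~\ref{lem:lip}, we may apply Lemma~\ref{lem:counts} to each value of $Q$. Take the geometric mean of these bounds with respect to the law of $Q$. The weighted AM--GM inequality, applied to the numbers $p_j(\mu_j+t)/q_j$ with $q_j>0$, then gives
\[
\mu_r-2t\le e^{\bE\sigma(w_r-WQ)}\prod_j(\mu_j+t)^{q_j}\le\lambda\,(p\cdot\mu+t).
\]
Since $p\cdot\mu\ge\alpha M$ and $\lambda\ge1$, it follows that
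\[
F_r\le\lambda\Big(1+\frac{3t}{\alpha M}\Big)\,p\cdot F=\lambda\Big(1+\frac{3t}{\alpha M}\Big)f_{Y\mid C=c}(y).
\]
Averaging over $c$, we obtain
\[
f_{Y\mid D_1=r}(y)\le\lambda f_Y(y)\Big(1+\frac{3t}\alpha\,\bE\big[1/M\,\big|\,Y=y\big]\Big).
\]
Given all the records, the marks are independent of each other and of $Y$, and each occurs with probability at least $\alpha/\beta$. So, given $Y=y$, the count $M-1$ stochastically dominates a binomial variable with parameters $n-1$ and $\alpha/\beta$. Therefore
\[
\bE[1/M\mid Y=y]\le\frac{1-(1-\alpha/\beta)^n}{n\alpha/\beta}\le\frac\beta{n\alpha}.
\]
The claim follows from $\log(1+s)\le s$.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor:lap}}\label{app:cor}
The inequality $\Lv\le L_\infty$ is immediate, and $L_\infty\le L_n$ is part of Theorem~\ref{thm:main}. Adding an independent record convolves $f_{Y\mid D_i=r}$ and $f_Y$ with the same distribution. This cannot increase the supremum of their ratio, so $L_{n+1}\le L_n$. For $n=1$, the triangle inequality gives, as in~\cite[Cor.~1]{zso},
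\[
\frac{f_Y(y)}{f_{Y\mid D_1=r}(y)}=\sum_jp_je^{-(\|y-w_j\|_1-\|y-w_r\|_1)/b}\ge\sum_jp_je^{-\|w_j-w_r\|_1/b}.
\]
Equality holds at $y=w_r$, so $L_1=\Lt$.

Next, exchanging the order of the maxima gives
\[
L_\infty=-\min_{r,s\in[k]}\ \min_{\|\theta\|_\infty\le1/b}\ \log\Big(\alpha\sum_je^{\theta\cdot(w_j-w_r)}+(1-k\alpha)e^{\theta\cdot(w_s-w_r)}\Big).
\]
Each objective is a convex, Lipschitz log-sum-exp function on a box. The ellipsoid method~\cite{gls} minimizes it within the stated time.

Finally, $L_n\le\Lv$ holds for all $n$ exactly when $\Lv=\Lt$. For every $\theta\in\Theta$ and all $r,j$,
\[
\theta\cdot(w_r-w_j)\le\|w_r-w_j\|_1/b .
\]
If $r$ is extreme, a single vertex $\theta$ gives equality for all $j$. So $\Lv=\Lt$ whenever an extreme class attains $\Lt$. Conversely, suppose $\Lv=\Lt$, and let $(\theta,r,p)$ attain $\Lv$. Since every $p_j$ is positive, equality must hold for all $j$, and $(r,p)$ attains $\Lt$. Thus $\theta_l(w_{lr}-w_{lj})\ge0$ for all $l$ and $j$, which means that $r$ is extreme.

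\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
All records are uniform here. Let $\varphi(s)=\log3-\log(1+2e^{-3-s})$. On $[0,1]$, the derivative of $\varphi$ lies between a positive constant and $1$.

\emph{Upper bound on $L_\infty$.} Let $\theta\in[-1,1]^2$. Using $\log\cosh\theta_1\ge\theta_1^2/4$, we have
\[
\sum_je^{\theta\cdot(w_j-w_1)}=1+2e^{-3\theta_2-\delta\theta_1}\cosh\theta_1\ge1+2e^{-3-\delta^2}.
\]
For $r\in\{2,3\}$, the terms $j=2,3$ alone give $\sum_je^{\theta\cdot(w_j-w_r)}\ge1+e^{-2}>1+2e^{-3}$. Hence $L_\infty\le\varphi(\delta^2)$.

\emph{Lower bound on $L_n$.} We apply~\eqref{eq:test} with
\[
T(y)=\mathbf 1\{y_2\ge3n\}\big(1+\cos(\omega y_1-\psi)\big).
\]
Given the records, $Y_1$ and $Y_2$ are independent, and $\Pr(Y_2\ge3n)=\frac12e^{-3n}\prod_ie^{w_{2,D_i}}$. Also, $\bE\,e^{\ii\omega N_1}=1/(1+\omega^2)$. Averaging over $D_2,\dots,D_n$ shows that $\bE[T(Y)\mid D_1=j]$ is proportional to $e^{w_{2j}}A_j$, where
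\[
A_j=1+\frac{\operatorname{Re}\big(\chi^{n-1}e^{\ii(\omega w_{1j}-\psi)}\big)}{1+\omega^2},\qquad
\chi=(1-2\eta)e^{\ii\omega\delta}+2\eta\cos\omega,\qquad\eta=\frac1{e^3+2}.
\]
Whenever $A_2=A_3$, inequality~\eqref{eq:test} with $r=1$ gives $L_n\ge\varphi(\log(A_1/A_2))$.

For $\delta=0$, take $\omega=n^{-1/2}$ and $\psi=0$. Then $1-\eta/n\le\chi\le1$, so $\zeta=\chi^{n-1}/(1+\omega^2)$ lies in $[1/3,1]$. We have $A_1=1+\zeta$ and $A_2=A_3=1+\zeta\cos\omega$. Since $1-\cos\omega\ge\omega^2/3$, it follows that $A_1/A_2\ge1+1/(18n)$. Therefore
\[
L_n-L_\infty\ge\varphi\Big(\log\Big(1+\frac1{18n}\Big)\Big)-\varphi(0)\ge\frac cn .
\]

For $\delta=1/(4\sqrt n)$, take $\omega=2\pi$. Then
\[
|\chi|^2=1-4\eta(1-2\eta)(1-\cos2\pi\delta)\ge1-\frac{\pi^2}{16n}.
\]
By Bernoulli's inequality, $|\chi|^{n-1}\ge(1-\pi^2/16)^{1/2}\ge1/2$. Choose $\psi$ so that $\chi^{n-1}e^{-\ii\psi}=-\ii|\chi|^{n-1}$. Then
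\[
A_j=1+\frac{|\chi|^{n-1}\sin(2\pi w_{1j})}{1+4\pi^2}.
\]
Thus $A_2=A_3=1$. Since $\sin2\pi\delta\ge4\delta$, we also have $A_1\ge1+1/(82\sqrt n)$. For large $n$,
\[
L_n-L_\infty\ge\varphi\Big(\log\Big(1+\frac1{82\sqrt n}\Big)\Big)-\varphi\Big(\frac1{16n}\Big)\ge\frac c{\sqrt n}.
\]

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\subsection{Positivity of the Exponent}
Let $\rho=\tanh(\varepsilon/2)$, and suppose $\KL(v_\theta\|v)\le2\alpha^2\rho^2$. By Pinsker's inequality, $v_\theta(j)/v_j\in[1-\rho,1+\rho]$ for all $j$. Then $\Lambda(\theta)\le\log\frac{1+\rho}{1-\rho}=\varepsilon$. Hence $\Gamma(\varepsilon)\ge2\alpha^2\tanh^2(\varepsilon/2)$ for every $\varepsilon>0$, and the same bound holds for the left limit.

\subsection{Converse}
Suppose the limit superior exceeds $\Gamma(\varepsilon)$. Then there are $v\in\cP_\alpha$, $\theta$ with $\Lambda(\theta)>\varepsilon$, and $\eta>0$ with the following property. Writing $K=\KL(v_\theta\|v)$, for infinitely many $n$ some $\varepsilon$-private mechanism has error at most $e^{-n(K+2\eta)}$.

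Let $\hat Y$ be its output rounded to the nearest integer vector. By Markov's inequality, $\Pr(\hat Y\ne Wx)\le4e^{-n(K+2\eta)}$ on every database. Let $(p,r)$ attain $\Lambda(\theta)$. Give record $1$ the prior $p$ and all other records the prior $v$. Define
\[
Z=\sum_jv_je^{\theta\cdot w_j},\qquad u=\theta\cdot Wv_\theta=K+\log Z,\qquad
T(y)=e^{\theta\cdot y}\,\mathbf 1\{\theta\cdot y\le n(u+\eta)\}.
\]
A change of measure from $v$ to $v_\theta$ and the law of large numbers give
\[
\bE[T(WX)\mid D_1=j]=e^{\theta\cdot w_j}Z^{n-1}(1-o(1)).
\]
Replacing $WX$ by $\hat Y$ changes this expectation by at most
\[
4e^{-n(K+2\eta)}e^{n(u+\eta)}=4Z^ne^{-n\eta}.
\]
Hence $\bE[T(\hat Y)\mid D_1=r]/\bE\,T(\hat Y)\to e^{\Lambda(\theta)}>e^\varepsilon$. This contradicts $\varepsilon$-privacy, by~\eqref{eq:test}.

\subsection{Achievability}
Fix $0<R<\Gamma(\varepsilon^-)$, and choose $\varepsilon'<\varepsilon$ with $R<\Gamma(\varepsilon')$. Let $\mathcal Y_n$ be the set of possible answers $Wx$, so that $|\mathcal Y_n|\le(n+1)^k$. The mechanism outputs a uniform element of $\mathcal Y_n$ with probability $\delta=e^{-nR}$, and outputs $Wx$ otherwise. Its mean squared error is $O(n^2e^{-nR})$. It remains to show that it is $\varepsilon$-private for large $n$. Below, implied constants depend only on $W,\alpha,\varepsilon$, and $R$.

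\emph{Step 1: Reduction.} Fix $y\in\mathcal Y_n$, a class $r$, and the target $D_1\sim p$. Let $A$ be the event $\{WX=y\}$, let $F_j=\Pr(A\mid D_1=j)$, and let $\delta'=\delta/|\mathcal Y_n|$. We must show that
\begin{equation}\label{eq:rr}
\frac{(1-\delta)F_r+\delta'}{(1-\delta)\,p\cdot F+\delta'}\le e^\varepsilon .
\end{equation}
The left side is a ratio of positive affine functions of each marginal $P_{D_i}$, $i\ge2$. So we may assume that these marginals are vertices of $\cP_\alpha$, of which there are at most $k$.

If $\max_jF_j\le(e^\varepsilon-1)\delta'$, then~\eqref{eq:rr} holds. Assume otherwise. The left side of~\eqref{eq:rr} is at most $\max\{1,F_r/(p\cdot F)\}$, so it suffices to prove $F_r/(p\cdot F)\le e^{\varepsilon'}+o(1)$.

Since $F$ does not depend on the prior of $D_1$, we compute it after giving $D_1$ the most frequent prior among the other records. The records now form at most $k$ groups, with sizes $n_s$ and priors $v^s$. Record $1$ lies in group $1$, and $n_1\ge n/k$. Under this law,
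\begin{equation}\label{eq:PA}
\Pr(A)\ge\alpha\max_jF_j\ge e^{-nR-O(\log n)}.
\end{equation}
Let $\mu$ be the law of $D_1$ given $A$. By Bayes' rule,
\[
\frac{F_r}{p\cdot F}=\Phi(\mu),\qquad\text{where}\quad\Phi(\mu)=\frac{\mu_r/v^1_r}{\sum_jp_j\mu_j/v^1_j}.
\]
The denominator of $\Phi$ is at least $\alpha$, so $\Phi$ is Lipschitz on $\Delta_k$ with a constant depending only on $\alpha$. Also, $\Phi(v^1_\theta)\le e^{\Lambda(\theta)}$ for every $\theta$. It therefore suffices to find $\theta$ with $\Lambda(\theta)\le\varepsilon'$ and $\mu=v^1_\theta+o(1)$.

\emph{Step 2: Concentration.} Let $\Pi=\prod_sn_s\Delta_k$, whose integer points $x=(x_s)_s$ are the possible lists of group histograms. Define
\[
I(x)=\sum_sn_s\KL(x_s/n_s\|v^s),\qquad\mathcal C=\Big\{x\in\Pi:W\sum_sx_s=y\Big\}.
\]
By the method of types~\cite[Ch.~11]{ct}, $\Pi$ has at most $(n+1)^{k^2}$ integer points, and each has probability between $(n+1)^{-k^2}e^{-I(x)}$ and $e^{-I(x)}$. Let $x^*$ minimize $I$ over $\mathcal C$. Since $I(x)-\|x\|_2^2/(2n)$ is convex on $\Pi$,
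\begin{equation}\label{eq:strong}
I(x)\ge I(x^*)+\frac{\|x-x^*\|_2^2}{2n}\qquad\text{for all }x\in\mathcal C.
\end{equation}

Next we find an integer point of $\mathcal C$ near $x^*$, as in~\cite{cook}. Since $\Pr(A)>0$, the set $\mathcal C$ has an integer point $x'$. The difference $x^*-x'$ lies in the intersection of an orthant with the kernel of the integer matrix of equality constraints. There are finitely many such cones, and they do not depend on $n$ or $y$. Each is generated by finitely many integer vectors. Write $x^*-x'$ as a nonnegative combination of generators, round the coefficients down, and add the result to $x'$. This gives an integer point $x^\circ$ that satisfies the equality constraints and lies coordinatewise between $x'$ and $x^*$. Thus $x^\circ\in\mathcal C$ and $\|x^\circ-x^*\|_2=O(1)$.

On $[0,n]$, a bounded change in $z$ changes $z\log z$ by $O(\log n)$. Hence $I(x^\circ)\le I(x^*)+O(\log n)$, and so
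\[
\big|\log\Pr(A)+I(x^*)\big|=O(\log n).
\]
Together with~\eqref{eq:PA}, this gives $I(x^*)<n\Gamma(\varepsilon')$ for large $n$. Together with~\eqref{eq:strong}, it shows that, given $A$, each integer point $x\in\mathcal C$ has probability at most $n^{O(1)}e^{-\|x-x^*\|_2^2/(2n)}$. The conditional mean of the group histograms is therefore within $O(\sqrt{n\log n})$ of $x^*$. Exchangeability within group $1$ gives
\[
\mu=x_1^*/n_1+O\big(\sqrt{\log n/n}\big).
\]

\emph{Step 3: Identifying the tilt.} For $\gamma>0$, let $x^\gamma$ minimize
\[
I(x)+\gamma\Big\|W\sum_sx_s-y\Big\|_2^2
\]
over $\Pi$. The minimizer has positive entries, because $z\log z$ has slope $-\infty$ at $0$. The Lagrange conditions then give $x^\gamma_s=n_sv^s_\theta$ for all $s$, with the common vector $\theta=2\gamma(y-W\sum_sx_s^\gamma)$.

Comparison with $x^*$ shows that $I(x^\gamma)\le I(x^*)$, and that every limit point of $x^\gamma$ as $\gamma\to\infty$ lies in $\mathcal C$. By~\eqref{eq:strong}, $x^\gamma\to x^*$. Choose $\gamma$ with $\|x^\gamma-x^*\|_2\le1$. Then $\mu=v^1_\theta+o(1)$, uniformly in $y$ and the prior. Moreover,
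\[
\sum_sn_s\KL(v^s_\theta\|v^s)=I(x^\gamma)<n\Gamma(\varepsilon').
\]
So $\KL(v^s_\theta\|v^s)<\Gamma(\varepsilon')$ for some $s$. By the definition of $\Gamma$, this forces $\Lambda(\theta)\le\varepsilon'$, as required in Step~1. Letting $R$ increase to $\Gamma(\varepsilon^-)$ completes the proof.

\end{document}
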